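# Minority Size in Dissensus Algorithms on the Sphere: A Critical Tail Exponent for Perturbed Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance-driven Oja flow of Zhang, Al-Abri and Zhang makes consensus unstable, and its dissensus equilibria range from one dissenter to two equal camps. We determine which outcome is selected when a consensus of $N$ agents on the complete graph is perturbed by independent noise. The noise has an even density with either finite variance or a power tail of index $\alpha$. Its amplitude tends to zero, and then $N\to\infty$. In every dimension there are three regimes, separated by $2$ and by an explicit exponent $\alpha_c\approx1.359$. For $\alpha\le\alpha_c$, the number of dissenters has a finite limit in law. For $\alpha\ge2$ or finite variance, two antipodal camps of asymptotic size $N/2$ form. For $\alpha_c<\alpha<2$, both outcomes have positive limiting probability, and no intermediate size occurs.

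## I. Introduction

Persistent disagreement is usually modeled by negative edge weights [3], [4]. Zhang, Al-Abri and Zhang [1], [2] obtained it on an unsigned graph by letting each agent follow the Oja flow of the group's covariance. They analyzed the instability of consensus and the local stability of dissensus. That analysis treats all camp sizes alike, and so leaves a basic question: *when consensus breaks, how large is the minority?*

In flows of this form, all agents move by one normalized linear map. This reduction goes back to Watanabe and Strogatz [5] on the circle and to Lohe [6] on spheres, and Li [7] recently extended it to the mean-field equation. Phase portraits of the reduced planar systems are studied in [8], [10]. The closest work on camp sizes that we know is of two kinds. Gong and Pikovsky [9] used the reduction to explain unequal clusters of oscillators with second-harmonic coupling. For other opinion models, [11], [12] deduce nearly equal camps from antipodal symmetry of the dynamics and of the initial law. Neither gives the camp sizes near an unstable consensus, and the mean-field approximation in [7] covers only bounded times.

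In this paper, we answer the question for small, independent, symmetric perturbations. The main difficulty is that the first agents to move are the few most extreme ones. The population then opens up through a number of scales that grows with $N$. An even split requires the initial imbalance to be damped across these scales.

There are three contributions. The first is a limit law for the minority in every dimension, for noise with a power tail or finite variance, as the amplitude vanishes and then $N\to\infty$. The second is the exact critical exponent, including the behavior at criticality. The third is a comparison on the circle with the constant-covariance algorithm of [1], whose threshold is $\alpha=3$.

Section II sets up the problem. Sections III and IV treat constant and varying covariance. Section V gives an example, Section VI concludes, and Section VII contains the longer proofs.

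## II. Problem Formulation

Fix $d=n+1\ge2$. The opinions $v_1,\dots,v_N\in\mathbb S^{d-1}$ obey
$$\dot v_i=(I-v_iv_i^\top)Cv_i,\qquad C=\sum_{k=1}^N(v_k-\bar v)(v_k-\bar v)^\top,\tag{1}$$
where $\bar v$ is their average. They start near consensus:
$$v_i(0)=(1,\epsilon\xi_i)/\|(1,\epsilon\xi_i)\|,\qquad \xi_i\in\mathbb R^n.$$

**Assumption II.1.** The $\xi_i$ are independent with a common even density $f$. Either they have finite variance, or they have *tail index* $\alpha>0$, meaning that
$$f(\xi)=(1+o(1))\,h(\xi/\|\xi\|)\,\|\xi\|^{-n-\alpha}\quad\text{as }\|\xi\|\to\infty$$
for a continuous, positive, even function $h$.

**Definition II.2 (Secession).** A trajectory is a *$k$-secession* if $k$ agents converge to a point and the other $N-k$ converge to its antipode.

**Definition II.3 (Even split).** A trajectory is a *$\delta$-even split* if, for some unit vector $w(t)$, at least $(\frac12-\delta)N$ agents satisfy $v_i-w\to0$ and at least $(\frac12-\delta)N$ satisfy $v_i+w\to0$.

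We write $\operatorname{Lim}X=a$ if both $\liminf_{\epsilon\to0}X$ and $\limsup_{\epsilon\to0}X$ tend to $a$ as $N\to\infty$. Coordinates are indexed by $0,\dots,n$. The positive constants $c,K$ may change from line to line.

## III. Minority Size with Constant Covariance

We first replace $C$ in (1) by $H=C(0)$.

**Theorem III.1.** *Let $d=2$ and let the noise have tail index $\alpha$. Under constant covariance, as $\epsilon\to0$ and then $N\to\infty$, the minority fraction tends in probability to $1/2$ if $\alpha>3$, and to $0$ if $\alpha<3$.*

*Proof.* Since $v_i\propto e^{tH}v_i(0)$, the camp of agent $i$ is the sign of its initial component along the top eigenvector of $H$. Expanding in $\epsilon$ shows that this eigenvector is proportional to $(-\epsilon T+O(\epsilon^3),1)$, where
$$T=\frac{\sum\xi_i^3-\bar\xi\sum\xi_i^2}{2\sum(\xi_i-\bar\xi)^2}.$$
For small $\epsilon$ the camps are therefore separated at $\xi=T$. If $\alpha>3$, then $T\to0$.

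If $\alpha<3$, then $N^{-3/\alpha}\sum\xi_i^3$ has a nondegenerate stable limit. Also $S_2=\sum\xi_i^2=O_{\mathbb P}(N^{\max(2/\alpha,1)}\log N)$, and $\bar\xi=O_{\mathbb P}(S_2^{1/2}/N)$ by symmetry. Thus $S_2$ and $\bar\xi S_2$ are $o_{\mathbb P}(N^{3/\alpha})$, and $|T|\to\infty$ in probability. The Glivenko–Cantelli theorem finishes both cases. ∎

## IV. Minority Size with Varying Covariance

Define
$$\Lambda(\alpha)=\frac{\sqrt\pi\,\alpha\,\Gamma(1+\frac\alpha2)}{(1+\alpha)\,\Gamma(\frac{1+\alpha}2)}.$$
Log-convexity of $\Gamma$ makes $\Lambda$ strictly increasing. Since $\Lambda(1)=\pi/4$ and $\Lambda(2)=4/3$, the equation $\Lambda=1$ has a unique root $\alpha_c\in(1,2)$. Numerically, $\alpha_c\approx1.359$.

**Theorem IV.1.** *Under Assumption II.1, there are numbers $P_1,P_2,\dots,P_\infty\ge0$ with sum $1$ such that, for all $k\ge1$ and $0<\delta<1/2$, the dynamics (1) satisfies*
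$$\operatorname{Lim}\mathbb P(k\text{-secession})=P_k,\qquad \operatorname{Lim}\mathbb P(\delta\text{-even split})=P_\infty .$$

*(i) If $\alpha\le\alpha_c$, then $P_\infty=0$.*

*(ii) If $\alpha_c<\alpha<2$, then $0<P_\infty<1$.*

*(iii) If $\alpha\ge2$ or the variance is finite, then $P_\infty=1$.*

*In cases (i) and (ii), $P_k>0$ for every finite $k$.*

### A. A Trapping Region for the $N$-agent Network

**Lemma IV.2.** *Let $\sigma_i=\pm1$, with $N_\pm$ agents of each sign, and put $\kappa=4N_+N_-/N$. Suppose that at some time*
$$D_0:=\sum_i\|\sigma_iv_i-w_0\|^2<\kappa/2000\tag{2}$$
*for a unit vector $w_0$. Then there is a unit vector $w(t)$ such that $\sigma_iv_i-w\to0$ for all but at most $D_0$ agents. If $D_0<1$, then $w(t)$ converges.*

*Proof.* Let $\dot w=(I-ww^\top)Cw$ start from $w_0$. Put $e_i=\|\sigma_iv_i-w\|^2$ and $D=\sum e_i$. Write $V=[v_1,\dots,v_N]=w\sigma^\top+E$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Then $C=V\Pi V^\top$, $\|\Pi\sigma\|^2=\kappa$ and $\|E\|_F^2=D$. As long as $D\le\kappa/400$,
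$$\|C-\kappa ww^\top\|\le2\sqrt{\kappa D}+D\le\kappa/8.$$
With $m_i=1-e_i/2$, this gives
$$\dot e_i=2(\sigma_iv_i-w)^\top C(\sigma_iv_i-w)-(v_i^\top Cv_i+w^\top Cw)e_i\le\kappa\left[\tfrac12-m_i(1+m_i)\right]e_i.$$
Hence $\dot e_i\le-\kappa e_i/4$ whenever $e_i\le1$.

At most $D_0$ agents start with $e_i>1$, and always $e_i\le4$. So $D\le4D_0<\kappa/500$, and the estimates persist for all time. If $D_0<1$, then $D$ and $\|\dot w\|\le\|C-\kappa ww^\top\|$ decay exponentially. ∎

### B. Reduction to a Planar System

We use the reduction of [5]–[7] in a moving frame. Write $C=\begin{pmatrix}C_{00}&\mathbf c^\top\\ \mathbf c&C_\perp\end{pmatrix}$. Subtracting $C_{00}I$ from $C$ does not affect (1), and subtracting $\begin{pmatrix}0&-\mathbf c^\top\\ \mathbf c&0\end{pmatrix}$ only rotates the frame. In that frame, $v_i\propto(1+b^\top\xi_i,A\xi_i)$, where
$$\dot b=2A^\top\mathbf c,\qquad \dot A=(C_\perp-C_{00}I)A,\qquad b(0)=0,\quad A(0)=\epsilon I.\tag{3}$$

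For scalar data $\zeta_i$, not all equal, put $b=-x$ and $A=y>0$. The configuration at $(x,y)$ is $(\cos\theta_i,\sin\theta_i)\propto(1-x\zeta_i,y\zeta_i)$, and
$$\dot x=-2yC_{01},\qquad\dot y=y(C_{11}-C_{00}).\tag{4}$$
Let $J=\{x:x\zeta_i<1\text{ for all }i\}$. After division by $y^3$, this field extends smoothly to $J\times\{0\}$, where it points vertically upward. So one orbit $\gamma_{x_0}$ leaves each point $(x_0,0)$ with $x_0\in J$. Write $\gamma=\gamma_0$. Multiplying $\zeta$ by a nonzero constant only rescales or reflects the picture.

**Lemma IV.3.** *Suppose $\Sigma=\sum(\xi_i-\bar\xi)(\xi_i-\bar\xi)^\top$ is positive definite and has a simple top eigenvalue, with unit eigenvector $u$. Put $\zeta_i=u^\top\xi_i$. Every configuration on $\gamma$ is, up to orthogonal transformations, the limit as $\epsilon\to0$ of the solution of (1) at suitable times $t_\epsilon$.*

See proof in Section VII.

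### C. The Limit System for Heavy Tails

Throughout this subsection, $0<\alpha<2$. With $p_j=(\cos\theta_j-1,\sin\theta_j)$,
$$C=\sum p_jp_j^\top-N^{-1}\Big(\sum p_j\Big)\Big(\sum p_j\Big)^\top.$$
Suppose the data, padded with zeros, converge in $\ell^2$ to $\zeta\ne0$ as $N\to\infty$. Then $(p_j/y)_j$ converges in $\ell^2$, locally uniformly for $y>0$ and uniformly near the origin. The last term above, divided by $y^2$, tends to zero: split off finitely many indices and apply Cauchy–Schwarz to the rest. The limit of (4) is therefore
$$(\dot x,\dot y)=2y\sum_j(1-\cos\theta_j)(\sin\theta_j,\cos\theta_j).\tag{5}$$
By continuous dependence, compact arcs of $\gamma$ converge to those of (5). The latter also depend continuously on $\zeta\in\ell^2\setminus\{0\}$.

Put $r=(x^2+y^2)^{1/2}$, $s=x/r$, and
$$\rho=(1-2s\tau+\tau^2)^{1/2},\qquad\omega(s,\tau)=\rho^{-1}-(1-s\tau)\rho^{-2}\ge0.$$
With $\omega_j=\omega(s,r\zeta_j)$, equation (5) gives
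$$r\dot r=2y^2\sum\omega_j>0,\qquad \frac{dx}{dr}=\frac{r\sum\omega_j\zeta_j}{\sum\omega_j},\qquad r\frac{ds}{dr}=\frac{\sum\omega_j(r\zeta_j-s)}{\sum\omega_j}.\tag{6}$$
The continuum version of the last quotient is
$$g(s)=\frac{B(s)}{\int_{\mathbb R}\omega\,|\tau|^{-\alpha-1}d\tau},\qquad B(s)=\int_{\mathbb R}(\tau-s)\,\omega\,|\tau|^{-\alpha-1}d\tau.$$

**Lemma IV.4.** *For $|s|<1$, $B(s)=2\sum_{k\text{ odd}}\beta_ks^k$, where*
$$\beta_k=\frac{2^k}{4\,k!}\Gamma\Big(\frac{k-1-\alpha}2\Big)\left[\frac{k-1+\alpha^2}2\Gamma\Big(\frac{k-1+\alpha}2\Big)-\frac{1+\alpha}{\sqrt\pi}\Gamma\Big(\frac{k+\alpha}2\Big)\right].$$
*The coefficient $\beta_1$ has the sign of $\alpha_c-\alpha$, and $\beta_k>0$ for all odd $k\ge3$.*

See proof in Section VII.

Thus $B(s)/s$ is strictly increasing on $(0,1)$. For $\alpha\le\alpha_c$, the only zero of $g$ is $0$. For $\alpha>\alpha_c$, we have $g'(0)<0$, and there are at most two other zeros, at which $g'>0$.

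An orbit has *type $k$*, for $1\le k<\infty$, if at one of its points $\sum\sin^2\theta_j<1/2000$ and exactly $k$ of the $\cos\theta_j$ are negative. It has *type $\infty$* if $y\to\infty$ and $x/y\to0$ along it.

**Lemma IV.5.** *Suppose the poles $a_j=1/\zeta_j$ are distinct and, for all $R>0$,*
$$n_\pm(R):=\#\{j:0<\pm a_j\le R\}=cR^\alpha+O(R^{2\alpha/3}).\tag{7}$$
*Then all but countably many orbits of (5) have a type. If $\alpha\le\alpha_c$, at most one orbit is unbounded. If $\alpha>\alpha_c$, then $\gamma_{x_0}$ has type $\infty$ for a nonempty open set of $x_0\in J$.*

*Proof. Step 1: bounded orbits.* By (6), $r$ increases strictly and $|dx/dr|\le r\max|\zeta_j|$. So a bounded forward orbit, and any backward orbit, converges to a boundary point $(x_*,0)$. Let $k$ count the poles strictly between $0$ and $x_*$.

Suppose $x_*$ is a forward limit and not a pole. Then $k\ge1$, because $\dot y>0$ near $J\times\{0\}$. Since $\sum\sin^2\theta_j=O(y^2)$, the orbit has type $k$.

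Now let $x_*$ be a pole, say positive. Write $(x_*-x,y)=\varrho(\cos\theta,\sin\theta)$ with $0<\theta<\pi$. Dividing the field by $\sin\theta$ gives the smooth system
$$\varrho'=\varrho\sin\theta\,(-4k+O(\varrho)),\qquad\theta'=2-(2+4k)\cos\theta+O(\varrho\sin^2\theta).$$
If $k\ge1$, it has a hyperbolic saddle at $\varrho=0$, $\cos\theta_*=1/(2k+1)$. Reaching $\varrho=0$ takes infinite time. Such a forward orbit must have $\theta\to\theta_*$, since otherwise $\theta$ would leave $(0,\pi)$. Hence only one orbit ends at this pole.

If $k=0$, the other poles contribute only $O(\varrho^3\sin^3\theta)$ to $\varrho'$, and the pole itself contributes nothing. Also $\theta'\ge\frac12\sin^2\theta$ for small $\varrho$. So $d\log\varrho/d\theta$ is bounded, and no orbit tends to this pole in either time direction.

*Step 2: far orbits near the boundary are bounded.* Consider the region $x\ge Zy$, $r\ge r_0$; its mirror image is similar. Exactly the $m\sim cx^\alpha$ poles in $(0,x)$ have $\cos\theta_j<0$. Separating the poles within distance $\eta x$ of $x$ from the others, (7) gives
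$$\sum\sin^2\theta_j=\sum\frac{y^2}{(a_j-x)^2+y^2}\le K\big(\eta+x^{-\alpha/3}+(\eta Z)^{-2}\big)x^\alpha.$$
This is at most $m/4$ for suitable $\eta$, $Z\ge2$ and $r_0$. Then (5) yields
$$\dot y/y\le-4m+4\sum\sin^2\theta_j\le-3m,\qquad|\dot x|/y\le4m+2\sum\sin^2\theta_j\le5m.$$
Thus $x/y$ increases, $y$ decreases, and $|dx/dy|\le2$. The region is forward invariant and its orbits are bounded. So every unbounded orbit eventually satisfies $|s|\le s_1$, for a fixed $s_1<1$.

*Step 3: unbounded orbits.* Let $\psi$ be $\omega$, $(\tau-s)\omega$, or the $s$-derivative of either. For $|s|\le s_1$, it vanishes at $\tau=0$, and $|\partial_\tau\psi|\le K\min(|\tau|,\tau^{-2})$. By (7),
$$\sum_{\zeta_j>0}\psi(s,r\zeta_j)=\int_0^\infty\partial_\tau\psi\;n_+(r/\tau)\,d\tau=c\alpha r^\alpha\int_0^\infty\psi\,\tau^{-\alpha-1}d\tau+O(r^{2\alpha/3}).$$
The negative $\zeta_j$ are treated in the same way. Hence
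$$ds/d\log r=g(s)+O(r^{-\alpha/3}),\tag{8}$$
with the error measured in $C^1[-s_1,s_1]$.

A level where $g\ne0$ can eventually be crossed in only one direction. So $s$ converges, and its limit is a zero of $g$. A zero with $g'>0$ attracts at most one solution, because the difference of two would eventually grow.

At $\alpha=\alpha_c$ we have $sg(s)\ge0$ and $g'(s)=O(s^2)$. Integrating (8) from $r$ to $\infty$ shows that a solution tending to $0$ is $O(r^{-\alpha/3})$. The difference $\Delta$ of two such solutions obeys $|d\Delta/d\log r|\le Kr^{-\alpha/3}|\Delta|$. It cannot tend to zero unless it vanishes. This proves the first two claims.

*Step 4: $\alpha>\alpha_c$.* For small $s_0$ and large $r_1$, the open set $\{|s|<s_0,\ r>r_1\}$ is forward invariant by (8), and its orbits have type $\infty$. Follow one of them backward to $(x_*,0)$. If $k\ge1$, then $\dot y/y\le-4+\frac12+o(1)<0$ near that point, which is impossible. By Step 1, $x_*$ is then not a pole. So $x_*\in J$ and the orbit is $\gamma_{x_*}$. Orbits from nearby starting points enter the same open set. ∎

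Let $\Xi$ be a Poisson process on $\mathbb R^n$ with intensity $h(\xi/\|\xi\|)\|\xi\|^{-n-\alpha}$. Its points are almost surely square-summable.

**Lemma IV.6.** *Almost surely $S=\sum_{\xi\in\Xi}\xi\xi^\top$ has a simple top eigenvalue, with unit eigenvector $u$, and the orbit $\gamma$ of (5) for $\zeta=u^\top\Xi$ has a type. Every finite type has positive probability. Type $\infty$ has positive probability if and only if $\alpha>\alpha_c$.*

See proof in Section VII.

### D. From the Extreme Agents to the Whole Population

Put $\ell(y)=\mathbb E\min(1,y^2\|\xi\|^2)$. As $y\to0$, this is asymptotic to a constant times $y^\alpha$ if $\alpha<2$, times $y^2\log(1/y)$ if $\alpha=2$, and times $y^2$ if the variance is finite. In case (iii), direct integration (for $\alpha=2$) or dominated convergence gives
$$\mathbb E\min(1,y^3\|\xi\|^3)=o(\ell(y)).\tag{9}$$

**Lemma IV.7.** *In cases (ii) and (iii), there is $z_0\in(0,1]$ with the following property. For every $\delta>0$ there are $R,y_1>0$ such that, for large $N$, with probability at least $1-\delta$ the following holds for all unit vectors $u$. Any orbit of (4) with $\zeta_i=u^\top\xi_i$ that contains a point with*
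$$|x|\le z_0y,\qquad N\ell(y)\ge R,\qquad y\le y_1\tag{10}$$
*later reaches a configuration satisfying (2) with $\min N_\pm-D_0>(\frac12-\delta)N$.*

See proof in Section VII.

### E. Proof of Theorem IV.1

For $N\ge d$, the hypothesis of Lemma IV.3 holds almost surely. Condition (2) is open and orthogonally invariant. So if $\gamma$ reaches it, the solution of (1) does too for all small $\epsilon$. By Fatou's lemma, lower bounds on the probabilities for $\gamma$ pass to $\liminf_{\epsilon\to0}$.

*Case (iii).* Choose $y_N\to0$ with $N\ell(y_N)=R$. By (9),
$$\mathbb P\big(y_N\max\|\xi_i\|>z_0/8\big)=o(N\ell(y_N))=o(1).$$
Outside this event, $|\tan\theta_i|\le z_0/4$ whenever $|x|\le y\le y_N$. Then $|\cos\theta_i-\cos\theta_j|\le(z_0/4)|\sin\theta_i-\sin\theta_j|$. Since $C=N^{-1}\sum_{i<j}(v_i-v_j)(v_i-v_j)^\top$, equation (4) gives $\dot y>0$ and $|dx/dy|<z_0$. Hence $\gamma$ satisfies (10) at height $y_N$. Apply Lemmas IV.7 and IV.2. A split that is $\delta'$-even is also $\delta$-even for $\delta>\delta'$, so the error probability can be made arbitrarily small.

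*Cases (i) and (ii).* Order the points $N^{-1/\alpha}\xi_i$ by decreasing norm. They converge in law to $\Xi$ as a point process [15, Prop. 3.21]. The expected sum of squared norms of the points of norm at most $\eta$ is at most $K\eta^{2-\alpha}+o(1)$. So the convergence holds in $\ell^2$, and by Skorokhod representation we may take it to be almost sure. Then $N^{-2/\alpha}\Sigma\to S$, the top eigenvectors converge up to sign, and compact arcs of the rescaled orbits $\gamma$ converge.

Let $P_k$, for $1\le k\le\infty$, be the probability of type $k$ in Lemma IV.6.

If the limit orbit has finite type $k$, so does the $N$-agent orbit for large $N$. At the corresponding point take $w_0=(1,0)$ and $\sigma_i=\operatorname{sgn}\cos\theta_i$. Then $\kappa\ge2$ and $D_0\le2\sum\sin^2\theta_i<1/1000$. Lemma IV.2 gives a $k$-secession.

In case (ii), suppose the limit orbit has type $\infty$. Since $N\ell(N^{-1/\alpha}y)\to cy^\alpha$, the $N$-agent orbit meets (10) for large $N$. Lemmas IV.7 and IV.2 give an even split, up to an arbitrarily small error probability.

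The lower limits of the probabilities in the theorem are thus at least $P_k$ and $P_\infty$. Any finitely many of these outcomes are mutually exclusive for large $N$, so the numbers sum to at most $1$. By Lemma IV.6 they sum to at least $1$. Taking complements gives the matching upper limits. The positivity statements are those of Lemma IV.6. ∎

## V. Example

Student's $t$ distribution with $\alpha$ degrees of freedom satisfies Assumption II.1 in every dimension. The table follows from the theorems, using $\Lambda(3/2)\approx1.08$. No simulation is involved.

| Noise | Minority under varying covariance | Minority under constant covariance ($d=2$) |
|---|---|---|
| $\alpha=1$ (Cauchy) | bounded in probability | $o(N)$ |
| $\alpha=3/2$ | bounded or $\sim N/2$, at random | $o(N)$ |
| $\alpha=5/2$ | $\sim N/2$ | $o(N)$ |
| Gaussian | $\sim N/2$ | $\sim N/2$ (since $T\to0$) |

In the third row, the two algorithms of [1] take the same initial opinions to opposite extremes.

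## VI. Conclusion

Under Assumption II.1, an infinitesimally perturbed consensus of a large population either loses finitely many agents or splits in half. The even split becomes possible above $\alpha_c$ and has limiting probability one from $\alpha=2$ on, in every dimension. Asymmetric noise, incomplete graphs, and the value of $P_\infty$ in the middle regime are not treated here.

## VII. Proofs

### Proof of Lemma IV.3

Put $Q=A^\top A$, $q=\operatorname{tr}Q$ and $\rho_i^2=(1+b^\top\xi_i)^2+\xi_i^\top Q\xi_i$. The pair $(Q,b)$ determines the configuration up to orthogonal transformations. By (3),
$$\dot Q=2Q\tilde\Sigma Q-2C_{00}Q,\qquad\dot b=2Q\tilde c.$$
Here $\tilde\Sigma$ is the unnormalized covariance of the vectors $\xi_i/\rho_i$, and $\tilde c$ is their unnormalized covariance with the numbers $(1+b^\top\xi_i)/\rho_i=1+O(q)$. For small $q$ and $b$,
$$\tilde\Sigma=\Sigma+O(q+\|b\|),\qquad\tilde c=O(q),\qquad C_{00}=O(q^2).$$
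Hence $\dot q\ge cq^2$ and $\|db/dq\|\le K$. So $\|b\|\le Kq$ until $q$ reaches a small value $q_0$ independent of $\epsilon$.

Stop when $q$ equals a fixed $q_1\in(0,q_0]$. Then $\int q\,dt=O(\log(1/\epsilon))$. With $\chi=2\int C_{00}\,dt\ge0$, we have $\frac d{dt}(e^{-\chi}Q^{-1})=-2e^{-\chi}\tilde\Sigma$. Therefore
$$\epsilon^2e^{-\chi}Q^{-1}=I-m_\epsilon\Sigma+O(\epsilon^2\log(1/\epsilon))$$
for a scalar $m_\epsilon\ge0$. The least eigenvalue of the left side lies in $(0,n\epsilon^2/q_1]$. So $m_\epsilon\to1/\lambda_{\max}(\Sigma)$, and the limiting matrix has kernel $\mathbb Ru$. It follows that $Q\to q_1uu^\top$.

Now $db/dq=\Phi(Q,b)$, where $\Phi$ is bounded, is continuous for $Q\ne0$, and takes values in the range of $Q$. By Arzelà–Ascoli and dominated convergence, every subsequential limit of $b(\cdot)$ solves $db/dq=\Phi(quu^\top,b)$ with $b(0)=0$. Such a solution is parallel to $u$. With $b=-xu$ and $q=y^2$, it is an orbit of (4) leaving the origin, so it is $\gamma$. This proves the claim on an initial arc. Continuous dependence for (1) extends it to all of $\gamma$. ∎

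### Proof of Lemma IV.4

Put $\phi=(\tau-s)\omega=\partial_\tau\rho-(1-s\tau)\partial_\tau\log\rho$. This function is holomorphic in $|s|<1$, and $|\phi|\le K\min(\tau^2,1)$ locally uniformly in $s$. Also $\phi(s,-\tau)=-\phi(-s,\tau)$. Writing $\phi=\sum\phi_k(\tau)s^k$, we obtain the stated odd series with $\beta_k=\int_0^\infty\phi_k\tau^{-\alpha-1}d\tau$.

For $k\ge1$, the coefficients of $s^k$ in $\rho$ and $\log\rho$ are
$$U_k=-\frac{2^k\Gamma(k-\frac12)}{2\sqrt\pi\,k!}\frac{\tau^k}{(1+\tau^2)^{k-1/2}},\qquad L_k=-\frac{2^k}{2k}\frac{\tau^k}{(1+\tau^2)^k}.$$
With $L_0=\frac12\log(1+\tau^2)$, we have $\phi_k=U_k'-L_k'+\tau L_{k-1}'$. For $k\ge3$, integration by parts gives
$$\beta_k=(1+\alpha)\int_0^\infty(U_k-L_k)\tau^{-\alpha-2}d\tau+\alpha\int_0^\infty L_{k-1}\tau^{-\alpha-1}d\tau.$$
The formula follows from $\int_0^\infty\tau^{a-1}(1+\tau^2)^{-m}d\tau=\Gamma(\frac a2)\Gamma(m-\frac a2)/(2\Gamma(m))$.

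For $k=1$, put $\lambda=(1+\tau^2)^{-1}$. Then
$$\phi_1=(1-\lambda^{3/2})+2(1-\lambda)-2(1-\lambda^2),\qquad\int_0^\infty\frac{1-\lambda^m}{\tau^{\alpha+1}}d\tau=\frac{\Gamma(1-\frac\alpha2)\Gamma(m+\frac\alpha2)}{\alpha\Gamma(m)}.$$
This gives the formula again, in the form
$$\beta_1=\frac{(1+\alpha)\Gamma(1-\frac\alpha2)\Gamma(\frac{1+\alpha}2)}{\alpha\sqrt\pi}\,\big(1-\Lambda(\alpha)\big).$$

Finally, let $m=k-1\ge2$. Since $\Gamma(a+\frac12)\le\sqrt a\,\Gamma(a)$, positivity of $\beta_k$ follows from
$$(1+\alpha)^2(m+\alpha)\le\tfrac32(m+\alpha^2)^2<\tfrac\pi2(m+\alpha^2)^2.$$
For $\alpha\ge1$, the first inequality holds because $(1+\alpha)^2\le\frac32(2+\alpha^2)$ and $\alpha\le\alpha^2$. For $\alpha\le1$, use $(1+\alpha)^2\le\frac43(2+\alpha^2)$ and $m+\alpha\le\frac98(m+\alpha^2)$. ∎

### Proof of Lemma IV.6

*Step 1: a fixed direction.* For deterministic $u$, the process $\zeta=u^\top\Xi$ is Poisson with intensity proportional to $|\zeta|^{-\alpha-1}$. Its poles have intensity proportional to $|a|^{\alpha-1}$. They satisfy (7) almost surely, by the law of the iterated logarithm.

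Two Poisson processes with almost everywhere positive intensities $\lambda,\lambda'$ have the same null sets if $\int(\sqrt\lambda-\sqrt{\lambda'})^2<\infty$ [13]. For the poles and any translate of them, this integrand is locally integrable and is $O(|a|^{\alpha-3})$ at infinity. Since $\alpha<2$, the criterion applies.

The $j$th opinion is a positive multiple of $\operatorname{sgn}(a_j)(a_j-x,y)$. So translating the poles by $-x_0$, where $x_0\in J$, simply translates the field (5). For any translation-invariant property $\mathcal A$ of orbits, it follows that
$$\mathbb P(x_0\in J,\ \gamma_{x_0}\in\mathcal A)=0\iff\mathbb P(-x_0\in J,\ \gamma\in\mathcal A)=0.$$

Let $\mathcal A$ be "has no type" or, when $\alpha\le\alpha_c$, "has type $\infty$". By Lemma IV.5 and Fubini's theorem, the left probability vanishes for almost every $x_0$. Letting $x_0\to0$ gives $\mathbb P(\gamma\in\mathcal A)=0$. When $\alpha>\alpha_c$ and $\mathcal A$ is "has type $\infty$", the left probability is positive for some $x_0$, so $\mathbb P(\gamma\in\mathcal A)>0$.

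If $\zeta$ has $k$ entries equal to $1$ and the rest zero, then (6) gives $x=r^2/2$. This semicircle ends at $(2,0)$ and has type $k$. Type $k$ persists on an $\ell^2$-neighborhood of this $\zeta$, and every such neighborhood has positive probability. The lemma is now proved for $n=1$.

*Step 2: the principal direction.* Let $n\ge2$. We use the Mecke formula [14, Ch. 4]: for a Poisson process of intensity $\nu$ and $G\ge0$,
$$\mathbb E\sum_{\xi\in\Xi}G(\xi,\Xi)=\int\mathbb E\,G(\xi,\Xi\cup\{\xi\})\,\nu(d\xi).$$
For fixed $S$, the discriminant of the characteristic polynomial of $S+\sum_{i\le n}\xi_i\xi_i^\top$ is a nonzero polynomial in the $\xi_i$. Applying the formula $n$ times shows that $S$ almost surely has simple spectrum.

Let $\mathcal B$ be a set of scalar configurations, invariant under multiplication by nonzero constants. It suffices to show that $\mathcal B$ has positive probability for the principal projection exactly when it does for a fixed projection.

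By the Mecke formula, the former holds exactly when the following set of pairs $(\Xi,\xi)$ has positive measure: the top eigenvector $u$ of $S+\xi\xi^\top$ satisfies $\tau:=u^\top\xi\ne0$ and $u^\top\Xi\cup\{\tau\}\in\mathcal B$. The eigenvector equation says precisely that
$$\xi=\Psi(u,\tau):=\tau u-\tau^{-1}(I-uu^\top)Su.$$
Let $\mathcal U(\Xi)$ be the open set of $(u,\tau)$ for which $u$ belongs to a simple top eigenvalue of $S+\Psi\Psi^\top$. On this set $\Psi$ is a local diffeomorphism, because simple eigenvectors depend smoothly on the matrix. So the condition is that
$$\{(\Xi,u,\tau):(u,\tau)\in\mathcal U(\Xi),\ u^\top\Xi\cup\{\tau\}\in\mathcal B\}$$
has positive product measure.

Condition on $u$, $\tau$ and $u^\top\Xi$. The components of the points orthogonal to $u$ are independent, have positive densities, and are almost surely square-summable. Their $\ell^2$ norm is therefore arbitrarily small with positive probability, and then $(u,\tau)\in\mathcal U(\Xi)$. So this constraint can be dropped without affecting positivity. The Mecke formula for $u^\top\Xi$ gives the claim. ∎

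### Proof of Lemma IV.7

Put $z=x/y$ and $p(z,\tau)=(1-z\tau,\tau)/\|(1-z\tau,\tau)\|-(1,0)$. Where $\dot y>0$, equation (4) reads
$$\frac{dz}{d\log y}=F:=\frac{-2C_{01}}{C_{11}-C_{00}}-z.$$
Let $\bar C(u,z,y)$ be the covariance matrix of $p(z,yu^\top\xi)$, and define $\bar F$ from it in the same way.

*Step 1: the mean field.* At $z=0$, evenness gives $\bar C_{01}=0$ and
$$\bar C_{11}-\bar C_{00}\ge\mathbb E[\sin^2\theta-(1-\cos\theta)^2]>0.$$
Thus $\bar F(u,0,y)=0$ for all $y$. We claim that for some $z_0\in(0,1]$ and $y_0,c>0$,
$$\bar C_{11}-\bar C_{00}\ge c\,\ell(y),\qquad\partial_z\bar F\le-c\qquad(|z|\le z_0,\ y\le y_0,\ \text{all }u).\tag{11}$$

For $|z|\le1$, both $p$ and $\partial_zp$ are bounded, $p=(0,\tau)+O(\tau^2)$, and $\partial_zp=O(\tau^2)$. By evenness, $\mathbb Ep$ and $\partial_z\mathbb Ep$ are $O(\ell)$. So centering changes $\bar C$ only by $O(\ell^2)$ in $C^1$.

In case (ii), Assumption II.1 gives
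$$y^{-\alpha}\bar C\to c(u)\int pp^\top|\tau|^{-\alpha-1}d\tau$$
in $C^1[-1,1]$, uniformly in $u$, with $c(u)$ continuous and positive. The limiting field is the one for which $ds/d\log r=g(s)$. Since $s=z/\sqrt{1+z^2}$ and $r=y\sqrt{1+z^2}$, the limit of $\partial_z\bar F$ at $z=0$ is $g'(0)<0$.

In case (iii), (9) shows that $\bar C_{00}$, $\bar C_{01}$ and $\partial_z\bar C$ are $o(\ell)$. Also $\bar C_{11}\ge c\ell$, because $h>0$ or the noise covariance is nonsingular. So $\partial_z\bar F\to-1$. This proves (11).

*Step 2: the sampling error.* Fix $Y\ge y_0$ and put $Y_m=2^{-m}Y$. As functions of $\xi$, the entries of $p$ and $pp^\top$ form a semialgebraic family, hence a VC-subgraph class [17]. For such a class with envelope $G$,
$$\mathbb E\sup_\psi\Big|N^{-1}\sum\psi(\xi_i)-\mathbb E\psi\Big|\le K(\mathbb EG^2/N)^{1/2},$$
where $K$ depends only on the VC index [16, Thms. 2.6.7 and 2.14.1].

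For $y\in[Y_{m+1},Y_m]$ take $G=K\min(1,Y_m\|\xi\|)$. The expected error on this block, relative to $\ell(y)$, is at most $K(N\ell(Y_m))^{-1/2}$. These bounds eventually grow geometrically in $m$, so summing them gives
$$\mathbb E\sup\frac{\|C/N-\bar C\|}{\ell(y)}\le K_YR^{-1/2}.\tag{12}$$
The supremum is over all $u$, $|z|\le1$, and $y\le Y$ with $N\ell(y)\ge R$.

*Step 3: following the orbit.* Fix a small $\mu>0$. Choose $Y$ so that $\mathbb P(|u^\top\xi|\le1/(\mu Y))<\mu$ for all $u$. By compactness, there are $0<z_1\le\min(\mu,z_0)$ and $L$ such that $\bar C_{11}>\bar C_{00}$ and $|\bar F|\le L|z|$ for $|z|\le z_1$ and $y_0\le y\le Y$.

Given $0<\eta<cz_0$, choose $R$ large. By (12), with probability at least $1-\delta/2$, we have $\dot y>0$ and $|F-\bar F|\le\eta$ on this region and on the region in (11), wherever $N\ell(y)\ge R$. An orbit satisfying (10) then keeps $|z|\le z_0$ up to height $y_0$, and
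$$|z(y_0)|\le z_0(y_1/y_0)^c+\eta/c.$$
For small $\eta$ and $y_1$, Grönwall's inequality keeps $|z|<z_1$ from height $y_0$ to height $Y$.

At height $Y$ take $w_0=(0,1)$ and $\sigma_i=\operatorname{sgn}\zeta_i$, with either sign if $\zeta_i=0$. An agent with $|\zeta_i|>1/(\mu Y)$ has $|\cot\theta_i|\le2\mu$, so $\|\sigma_iv_i-w_0\|\le2\mu$. Every other agent contributes at most $2$ to $D_0$. The uniform law of large numbers for half-spaces and slabs now gives, with probability tending to one and for all $u$,
$$N_\pm\ge(\tfrac12-\mu)N,\qquad D_0\le(4\mu^2+4\mu)N.$$
For $\mu$ small enough, these imply (2) and $\min N_\pm-D_0>(\frac12-\delta)N$. ∎
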